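\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\calA}{\mathcal A}
\newcommand{\calS}{\mathcal S}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\uk}{\underline\kappa}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\textbf{Fast Off-Policy Policy Mirror Descent with Linear Features\\ and Clipped One-Step TD Updates}}
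\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy mirror descent (PMD) with a one-step temporal-difference (TD) critic converges quickly from a single off-policy trajectory when the critic is a table. With a linear critic it can diverge, even if the action-value function of every policy is linear in the features. We show that a change of TD target removes this obstruction. The critic bootstraps from the next action actually taken, and this value is clipped to a shrinking window around the actor's value. The resulting single-loop method stores two $d$-dimensional vectors and updates each once per transition. Suppose that all action-value functions are linear, that the behavior chain mixes, and that its feature covariance is at least $\sigma I$. Then, with high probability, the last policy is $\epsilon$-optimal at every state after $\tO(1/\epsilon)$ transitions with a strongly convex regularizer, and after $\tO(1/\epsilon^2)$ transitions without one. The constants are polynomial in the horizon, $1/\sigma$ and the mixing time, and do not depend on the number of states. Bellman completeness, concentrability, importance weights and knowledge of the behavior policy are not needed. With periodic actor updates and a fixed discount factor, the leading term is $\tO(1/(\sigma^2\epsilon\max\{\epsilon,\tau\}))$ at entropy weight $\tau$, and we prove a matching lower bound. The same theorem covers misspecified features, off-policy evaluation and zero-sum Markov games. The proof shows that the fixed point tracked by the critic is at all times the action-value function of some stationary policy.
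\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many reinforcement learning (RL) methods pair a regularized actor with a TD critic that is trained on data from another policy. Regularized PMD is the standard model of such an actor. It converges linearly when policies are evaluated exactly, and strong convexity gives it an $\tO(1/\epsilon)$ sample complexity \citep{geist,cen,lan}. In the tabular case, accurate evaluation of each policy is unnecessary. Single-loop off-policy methods reach $\tO(1/\epsilon^2)$ without regularization \citep{li,hamza}, and \citet{source} obtain $\tO(1/\epsilon)$ for regularized TD--PMD along one off-policy trajectory. Their bound is inversely proportional to the smallest state--action visitation probability, so it grows at least linearly with the number of states.

Large state spaces call for function approximation. Together with bootstrapping and off-policy data, this forms the \emph{deadly triad}, under which TD learning can diverge \citep{baird,tvr96,sutton}. The known remedies each have a cost. Gradient-TD control finds stationary points of a projected Bellman error \citep{maei}. Target networks lead to regularized fixed points \citep{zhang}, or to an error that vanishes when the function class is closed under Bellman updates, a condition called Bellman completeness \citep{ccm}. Emphatic and multi-step critics \citep{emphatic,ckm,cm} multiply importance ratios. This requires knowledge of the behavior policy, and the variance can grow exponentially with the number of factors unless a bias is accepted.

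The usual representation condition for policy iteration and PMD is \emph{linear $Q^\pi$-realizability}: the action-value function of every policy is linear in known features \citep{lattimore}. It does not imply Bellman completeness, and it holds in the classical divergence examples. When the data are unrelated transitions, it does not permit efficient learning, either with well-conditioned features \citep{wang} or with bounded density ratios, known as concentrability \citep{foster}. Trajectories change this. \citet{weisz} observed that such an MDP becomes nearly linear once the states where the action hardly matters are skipped. Using this idea, \citet{tk24} obtained polynomial sample complexity from a batch of complete episodes under concentrability, and \citet{tk26} treated policy evaluation with a known behavior policy. \citet{zheng} has since given a computationally efficient method for offline policy optimization under this realizability condition. We therefore make no claim to polynomial-time offline learning as such. Our question concerns the incremental algorithms for which the deadly triad was formulated:

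\begin{quote}
\emph{Under linear $Q^\pi$-realizability, can a single-loop method with one-step TD updates and $\mathcal O(d)$ memory find an optimal policy from one off-policy trajectory, at the fast rate of tabular PMD?}
\end{quote}

It can. Let $Q_\theta$ be the critic, let $V_w$ be the regularized value computed from the actor's parameter $w$, and let $(s,a,r,s',a')$ be consecutive observations. We use the target
\begin{equation}
r+\gamma\cdot\bigl(Q_\theta(s',a')\text{ clipped to }[V_w(s')-\kappa,\;V_w(s')+\kappa]\bigr)
\label{eq:intro}
\end{equation}
and decrease $\kappa$ geometrically. For $\kappa=\infty$, this is SARSA evaluation of the behavior policy, which is stable but has the wrong limit. For $\kappa=0$, it is soft Q-learning with a target network, which can diverge. Our results are listed below and compared with earlier work in Table~\ref{tab:comparison}.

\begin{itemize}[leftmargin=*,itemsep=0.45em]
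\item \textbf{Linear convergence without Bellman completeness.}
With exact expected updates, clipped TD--PMD converges linearly in the supremum norm, for every discount factor and every initial parameter (Theorem~\ref{thm:exact}). The clipped fixed point is always within $\kappa$ of the desired Bellman backup. As long as it is also within $\kappa$ of the actor's estimate, it equals $Q^\pi$ for some policy $\pi$ and can therefore be represented.

\item \textbf{Fast last-iterate rates from one off-policy trajectory.}
With one critic update and one actor update per transition, the sample complexity is $\tO(1/\epsilon)$ with a strongly convex regularizer and $\tO(1/\epsilon^2)$ without (Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}). The ratio of the two stepsizes does not depend on $\epsilon$. The behavior policy may be unknown and deterministic, and it may never visit most states. To our knowledge, no earlier single-loop method has a global optimality guarantee under these assumptions. The theorem also applies to off-policy evaluation and zero-sum Markov games.

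\item \textbf{A matching lower bound.}
For a fixed discount factor, the dependence of the leading term on $\epsilon$ and $\tau$ is optimal up to logarithms. With periodic actor updates, so is its dependence on $\sigma$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht!]
\centering
\caption{Off-policy policy optimization. Only the dependence on $\epsilon$ is shown, and the $\tO(\epsilon^{-1})$ entries refer to the regularized objective.}
\label{tab:comparison}
\vspace{0.2cm}
\scriptsize
\begin{tabular}{@{}lcccc@{}}
\toprule
&\textbf{Representation}&\textbf{Critic}&\textbf{Structure}&\textbf{Samples}\\
\midrule
\citet{hamza}&tabular&TD&single loop&$\tO(\epsilon^{-2})$\\
\citet{source}&tabular&one-step TD&single loop&$\tO(\epsilon^{-1})$\\
\citet{ccm}&Bellman complete&one-step TD&nested loops&$\tO(\epsilon^{-2})$\\
\citet{ckm}&linear $Q^\pi$&multi-step, reweighted&nested loops&$\tO(\epsilon^{-3})$\\
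\citet{cm}&linear $Q^\pi$&multi-step, reweighted&nested loops&$\tO(\epsilon^{-2})$\\
\citet{tk24}&linear $Q^\pi$&regression on episodes&batch&$\tO(\epsilon^{-2})$\\
\textbf{This work}&\textbf{linear $Q^\pi$}&\textbf{one-step TD}&\textbf{single loop}&$\tO(\epsilon^{-1})$, $\tO(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} fixes the model and assumptions. Sections~\ref{sec:exact} and~\ref{sec:markov} treat exact and sampled updates, respectively. Section~\ref{sec:lower} contains the lower bound and two counterexamples, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Problem Setting and Preliminaries}
\label{sec:setting}

\subsection{Regularized MDPs and Bellman operators}

\paragraph{Model and objective.}
The state space $\calS$ and action space $\calA$ are finite, and we write $x=(s,a)$. Playing $x$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P(\cdot\mid x)$, independently of the past. The discount factor is $\gamma\in[0,1)$, and $H:=(1-\gamma)^{-1}$. Policies are stationary and may be randomized.

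Let $\tau\geq0$, and let $h$ be continuous and $\lambda$-strongly convex on the simplex $\Delta(\calA)$ in the $\ell_1$-norm, where $\lambda\geq0$. We normalize $\min h=0$, which changes no value gap. Define
\[
V_\tau^\pi(s):=\E^\pi\Bigl[\sum_{t\geq0}\gamma^t\bigl(r(x_t)-\tau h(\pi(\cdot\mid s_t))\bigr)\Bigm|s_0=s\Bigr],
\qquad Q_\tau^\pi:=r+\gamma PV_\tau^\pi .
\]
The optimal values are $V_\tau^*$ and $Q_\tau^*$. We omit the subscript when $\tau=0$, so that $0\leq Q^\pi\leq H$.

\paragraph{Aggregators.}
As in \citet{littman}, several Bellman equations can be treated at once. An \emph{aggregator} is a family of maps $\Omega_s:\R^{\calA}\to\R$ such that
\begin{equation}
\min_a q(a)\leq\Omega_s(q)\leq\max_a q(a),
\qquad
|\Omega_s(q)-\Omega_s(q')|\leq\|q-q'\|_\infty .
\label{eq:aggregator}
\end{equation}
Write $\Omega Q(s):=\Omega_s(Q(s,\cdot))$. The operator $\calF Q:=r+\gamma P\Omega Q$ is a $\gamma$-contraction in the supremum norm, and we call its fixed point $Q_\Omega$. Each of the following satisfies \eqref{eq:aggregator}.
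\begin{itemize}[leftmargin=*,itemsep=0.1em]
\item \emph{Control:} $\Omega_s(q)=\max_{p\in\Delta(\calA)}\{\langle p,q\rangle-\tau h(p)\}$. Here $Q_\Omega=Q_\tau^*$ and $\Omega Q_\Omega=V_\tau^*$ \citep{geist}. A policy is \emph{greedy} for $Q$ if it attains this maximum for $q=Q(s,\cdot)$ at every $s$.
\item \emph{Evaluation of a policy $\pi_e$:} $\Omega_s(q)=\langle\pi_e(\cdot\mid s),q\rangle$. Here $Q_\Omega=Q^{\pi_e}$.
\item \emph{Zero-sum games:} $\calA=\calA_1\times\calA_2$, and $\Omega_s(q)$ is the value of the matrix game $q$, with player~1 maximizing.
\end{itemize}
In all three cases it is enough to make the Bellman residual small, by the following standard estimates.

\begin{lemma}[From residual to performance]
\label{lem:residual}
If $\|\calF Q-Q\|_\infty\leq2\kappa$, then $\|Q-Q_\Omega\|_\infty\leq2H\kappa$. For control, any greedy policy $\pi$ for $Q$ satisfies
\begin{equation}
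\|V_\tau^*-V_\tau^\pi\|_\infty\leq\min\Bigl\{4H\kappa,\ \frac{2H^3\kappa^2}{\lambda\tau}\Bigr\},
\label{eq:gap}
\end{equation}
where the second entry is omitted if $\lambda\tau=0$. For games, statewise saddle points $(\pi^1,\pi^2)$ of $Q$ satisfy $\max_{\pi'}V^{\pi',\pi^2}(s)-\min_{\pi'}V^{\pi^1,\pi'}(s)\leq4H\kappa$ at every $s$.
\end{lemma}

\subsection{Linear features and behavior data}

The features $\phi(x)\in\R^d$ satisfy $\|\phi(x)\|\leq1$, where $\|\cdot\|$ is the Euclidean norm. Let $\Phi$ be the matrix with rows $\phi(x)^\top$.

\begin{assumption}[Linear $Q^\pi$-realizability]
\label{ass:real}
There is $\zeta\geq0$ such that every policy $\pi$ has a vector $\theta^\pi$ with $\|\Phi\theta^\pi-Q^\pi\|_\infty\leq\zeta$.
\end{assumption}

This assumption concerns only unregularized values, even when $\tau>0$. In a game, $\pi$ ranges over joint policies. The data come from a fixed behavior policy $\pi_b$, which induces the kernel $P_b(x,x'):=P(s'\mid x)\pi_b(a'\mid s')$.

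\begin{assumption}[Mixing and feature excitation]
\label{ass:data}
The kernel $P_b$ has a stationary distribution $\nu$, and there are an integer $m\geq1$ and $\sigma\in(0,1]$ with
\[
\max_x d_{\mathrm{TV}}\bigl(P_b^m(x,\cdot),\nu\bigr)\leq\tfrac14,
\qquad
\Sigma:=\E_{x\sim\nu}[\phi(x)\phi(x)^\top]\succeq\sigma I .
\]
\end{assumption}

Neither $\pi_b$ nor $\nu$ needs full support. For tabular features, $\zeta=0$ and $\sigma$ can be taken to be the smallest visitation probability, as in \citet{source}.

Let $D_\nu:=\operatorname{diag}(\nu)$ and $\|f\|_\nu^2:=\E_\nu[f^2]$, and let $\Phi^\dagger:=\Sigma^{-1}\Phi^\top D_\nu$ be the least-squares map. Since $\Phi\Phi^\dagger$ is an orthogonal projection in $L^2(\nu)$,
\begin{equation}
\|\Phi\theta\|_\infty\leq\|\theta\|\leq\frac{\|\Phi\theta\|_\nu}{\sqrt\sigma},
\qquad
\|\Phi^\top D_\nu f\|\leq\|f\|_\nu,
\qquad
\|\Phi^\dagger f\|\leq\frac{\|f\|_\infty}{\sqrt\sigma}.
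\label{eq:norms}
\end{equation}
With $f=Q^\pi-\Phi\theta^\pi$ we have $\Phi\Phi^\dagger Q^\pi-Q^\pi=\Phi\Phi^\dagger f-f$, and hence
\begin{equation}
\|\Phi\Phi^\dagger Q^\pi-Q^\pi\|_\nu\leq\zeta,
\qquad
\|\Phi\Phi^\dagger Q^\pi-Q^\pi\|_\infty\leq2\zeta/\sqrt\sigma .
\label{eq:projection}
\end{equation}

\subsection{Policy mirror descent in parameter space}

The actor stores $w_k\in\R^d$. We set $Q^k:=\Phi w_k$ and, for control, let $\pi_k$ be greedy for $Q^k$. Given a critic parameter $\theta$ and a stepsize $\rho\in(0,1]$, the actor update is
\begin{equation}
w_{k+1}=(1-\rho)w_k+\rho\theta .
\label{eq:actor}
\end{equation}
This is the averaging form of PMD \citep{vieillard}. To see this, let $\tau>0$ and $\rho=\eta\tau/(1+\eta\tau)$, and suppose that $\pi_k(\cdot\mid s)$ has full support and $h$ is differentiable there. Then $\tau\nabla h(\pi_k(\cdot\mid s))$ equals $Q^k(s,\cdot)$ up to an additive constant. With $D_h$ denoting the Bregman divergence, it follows that
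\[
\rho\Bigl[\langle p,\Phi\theta(s,\cdot)\rangle-\tau h(p)-\eta^{-1}D_h\bigl(p\,\|\,\pi_k(\cdot\mid s)\bigr)\Bigr]
=\langle p,Q^{k+1}(s,\cdot)\rangle-\tau h(p)+\text{const}.
\]
So $\pi_{k+1}$ is exactly the PMD update with stepsize $\eta$. For entropy this always applies, and \eqref{eq:actor} is the regularized natural policy gradient step for log-linear policies. When greedy policies can lie on the boundary of the simplex, as for quadratic $h$, \eqref{eq:actor} is the dual-averaging variant of PMD.

\section{Exact TD--PMD with Clipped Bellman Updates}
\label{sec:exact}

Let $\clip(y;v,\kappa):=\min\{v+\kappa,\max\{v-\kappa,y\}\}$. For a function $Q$ on $\calS\times\calA$ and a width $\kappa\geq0$, the expectation of the target \eqref{eq:intro} defines the operator
\[
\calT_{Q,\kappa}Z(x):=r(x)+\gamma\sum_{x'}P_b(x,x')\clip\bigl(Z(x');\Omega Q(s'),\kappa\bigr).
\]

\begin{lemma}[Clipped fixed points]
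\label{lem:clipped}
The operator $\calT_{Q,\kappa}$ is a $\gamma$-contraction in both $\|\cdot\|_\infty$ and $\|\cdot\|_\nu$. Its fixed point $\calG_\kappa Q$ satisfies
\[
\|\calG_\kappa Q-\calF Q\|_\infty\leq\gamma\kappa,
\qquad
\|\calG_\kappa Q-\calG_{\kappa'}Q'\|_\infty\leq\gamma\bigl(\|Q-Q'\|_\infty+|\kappa-\kappa'|\bigr).
\]
\end{lemma}

The contraction in $\|\cdot\|_\nu$ is the two-sided version of the property that \citet{tvr99} used for optimal stopping. It makes the critic stable for a fixed actor, but it does not make the limit representable. That is the purpose of the next lemma, on which all our upper bounds rest.

\begin{lemma}[Clipped fixed points are policy values]
\label{lem:policy}
Let $Z=\calG_\kappa Q$. If $\|Z-Q\|_\infty\leq\kappa$, then $Z=Q^\pi$ for some policy $\pi$, and $\clip(Z(s,a);\Omega Q(s),\kappa)\in[0,H]$ for all $(s,a)$.
\end{lemma}

The policy in Lemma~\ref{lem:policy} is never computed, and in general it is neither $\pi_b$ nor the actor's policy. It can be taken to follow $\pi_b$ wherever all action values lie inside the window. In this sense clipping performs the skipping of \citet{weisz} without identifying the states to be skipped. The construction of $\pi$ is related to the geometry of the set of value functions \citep{dadashi}.

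Algorithm~\ref{alg:exact} shrinks the window slowly enough to preserve the hypothesis of Lemma~\ref{lem:policy}. It makes $B$ critic updates per actor update, and $B=1$ is the main case. Define
\begin{equation}
\begin{gathered}
c:=\frac{\sigma}{H},\qquad L:=\frac{H}{\sqrt\sigma},\qquad \Lambda:=1+33\rho L,\\
\kappa_k:=16L\,(H+\|w_0\|)\Bigl(1-\frac{\rho}{4H}\Bigr)^k,
\qquad b_k:=\frac{\kappa_k}{16H}.
\end{gathered}
\label{eq:parameters}
\end{equation}
Given a terminal width $\uk>0$, let $K$ be the first index with $\kappa_K\leq\uk$. We abbreviate
\[
\calT_k:=\calT_{Q^k,\kappa_k},
\qquad Z^k:=\calG_{\kappa_k}Q^k,
\qquad g_k(\theta):=\Phi^\top D_\nu(\calT_k\Phi\theta-\Phi\theta).
\]

\begin{algorithm}[ht!]
\small
\caption{Exact Clipped TD--PMD}
\label{alg:exact}
\begin{algorithmic}
\STATE {\bfseries Input:} Any $w_0\in\R^d$, stepsizes $\alpha$ and $\rho$, period $B$, terminal width $\uk$. Set $\bar\theta_0=w_0$.
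\FOR{$k=0,\ldots,K-1$}
\STATE \textbf{(Critic update)} For $kB\leq t<(k+1)B$, set $\bar\theta_{t+1}=\bar\theta_t+\alpha g_k(\bar\theta_t)$.
\STATE \textbf{(Policy update)} Set $w_{k+1}=(1-\rho)w_k+\rho\bar\theta_{(k+1)B}$.
\ENDFOR
\STATE {\bfseries Output:} $w_K$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Algorithmic conditions]
\label{ass:steps}
The parameters satisfy
\[
0<\alpha\leq\frac1{16H},\qquad 0<\rho\leq1,\qquad 3\log\Lambda\leq\alpha cB,\qquad \uk\geq60HL\zeta .
\]
\end{assumption}

Two schedules meet the third condition:
\begin{align}
&\text{single-step:}&&B=1,\qquad\rho=\frac{\sigma^{3/2}}{100H^2}\,\alpha;\label{eq:single}\\
&\text{periodic:}&&\rho=\frac12,\qquad B=\Bigl\lceil\frac{3\log\Lambda}{\alpha c}\Bigr\rceil.\label{eq:periodic}
\end{align}
Assumptions~\ref{ass:real}, \ref{ass:data} and~\ref{ass:steps} are in force for the rest of this section. The next lemma adapts the on-policy TD estimates of \citet{tvr99} and \citet{bhandari}.

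\begin{lemma}[One critic step]
\label{lem:critic}
For all $\theta$ and $\theta'$,
\begin{equation}
\langle\theta-\theta',g_k(\theta)-g_k(\theta')\rangle\leq-c\|\theta-\theta'\|^2 .
\label{eq:monotone}
\end{equation}
If $Z^k=Q^\pi$ for some policy $\pi$, then also
\begin{equation}
\|\theta+\alpha g_k(\theta)-\Phi^\dagger Z^k\|^2\leq(1-\alpha c)\|\theta-\Phi^\dagger Z^k\|^2+3\alpha cL^2\zeta^2 .
\label{eq:critic-step}
\end{equation}
\end{lemma}

These facts close into an induction. A small residual makes $Z^k$ representable, a representable $Z^k$ is tracked by the critic, and an accurate critic keeps the residual small. We allow a perturbation of the actor's input, which will be the sampling error in Section~\ref{sec:markov}.

\begin{lemma}[Invariance of the window]
\label{lem:invariant}
Replace the policy update in Algorithm~\ref{alg:exact} by $w_{k+1}=(1-\rho)w_k+\rho(\bar\theta_{(k+1)B}+u_{(k+1)B})$, with arbitrary vectors $u_{jB}$. Let $k\leq K$, and suppose that $\|u_{jB}\|\leq b_j$ for $1\leq j\leq k$. Then:
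\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item $\|Z^k-Q^k\|_\infty\leq\kappa_k$;
\item $\|\bar\theta_{kB}-\Phi^\dagger Z^k\|\leq\Lambda b_k$;
\item if $k\geq1$, then $\|Q^k-Q^{k-1}\|_\infty+\kappa_{k-1}-\kappa_k\leq\frac32\rho\kappa_{k-1}$;
\item if $k<K$, then $\|\Phi\bar\theta_t-Z^k\|_\infty\leq2\Lambda b_k$ for $kB\leq t\leq(k+1)B$.
\end{enumerate}
\end{lemma}

Taking $u=0$ and combining (i) with Lemma~\ref{lem:clipped} proves the main result of this section.

\begin{theorem}[Global linear convergence]
\label{thm:exact}
Under Assumptions~\ref{ass:real}, \ref{ass:data} and~\ref{ass:steps}, for any aggregator and any $w_0$, Algorithm~\ref{alg:exact} satisfies
\[
\|\calF Q^k-Q^k\|_\infty\leq2\kappa_0\Bigl(1-\frac{\rho}{4H}\Bigr)^k,
\qquad 0\leq k\leq K .
\]
In particular, the bounds of Lemma~\ref{lem:residual} hold for $Q^k$ with $\kappa=\kappa_k$. If $\zeta=0$, then $\uk$ is arbitrary and the bounds hold for all $k\geq0$.
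\end{theorem}

\paragraph{Effect of misspecification.}
For $\zeta>0$, the smallest admissible width is $60H^2\zeta/\sqrt\sigma$. By \eqref{eq:gap}, the final value gap is then
\[
\mathcal O\Bigl(\min\Bigl\{\frac{H^3\zeta}{\sqrt\sigma},\ \frac{H^7\zeta^2}{\sigma\lambda\tau}\Bigr\}\Bigr).
\]
The distance from $\calF\Phi\theta$ to the span of the features does not appear.

\section{Clipped TD--PMD under Off-Policy Markov Data}
\label{sec:markov}

We now observe one trajectory $x_0,r_0,x_1,r_1,\ldots$ generated by $\pi_b$ from an arbitrary $x_0$. Algorithm~\ref{alg:markov} replaces $g_k$ by the increment from a single transition. It keeps only $\theta$ and $w$. Each step takes $\mathcal O(d|\calA|)$ operations and one evaluation of $\Omega_s$, which for entropy is a log-sum-exp. The iterates are not projected, and the probabilities $\pi_b(a\mid s)$ are never used.

\begin{algorithm}[ht!]
\small
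\caption{Off-Policy Clipped TD--PMD}
\label{alg:markov}
\begin{algorithmic}
\STATE {\bfseries Input:} Any $w_0\in\R^d$, stepsizes $\alpha$ and $\rho$, period $B$, terminal width $\uk$. Set $\theta_0=w_0$.
\FOR{$k=0,\ldots,K-1$}
\STATE \textbf{(Sampling and critic update)} For $kB\leq t<(k+1)B$, observe $(r_t,s_{t+1},a_{t+1})$ and set
\begin{align*}
y_t&=r_t+\gamma\clip\bigl(\phi(x_{t+1})^\top\theta_t;\ \Omega Q^k(s_{t+1}),\ \kappa_k\bigr),\\
\theta_{t+1}&=\theta_t+\alpha\,\phi(x_t)\bigl(y_t-\phi(x_t)^\top\theta_t\bigr).
\end{align*}
\STATE \textbf{(Policy update)} Set $w_{k+1}=(1-\rho)w_k+\rho\theta_{(k+1)B}$.
\ENDFOR
\STATE {\bfseries Output:} $w_K$, which defines $Q^K=\Phi w_K$ and, for control, the policy $\pi_K$.
\end{algorithmic}
\end{algorithm}

Let $N:=KB$ be the number of transitions. For the analysis, define $\bar\theta_0:=w_0$ and $\bar\theta_{t+1}:=\bar\theta_t+\alpha g_{\lfloor t/B\rfloor}(\bar\theta_t)$, where $g_k$ is built from the random actor $w_k$ of Algorithm~\ref{alg:markov}. With $u_t:=\theta_t-\bar\theta_t$, every sample path is an instance of the recursion in Lemma~\ref{lem:invariant}. It remains to bound $u_t$.

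\begin{lemma}[Sampling error of the critic]
\label{lem:noise}
There is an absolute constant $c_0\in(0,1/16]$ with the following property. Let Assumptions~\ref{ass:real}, \ref{ass:data} and~\ref{ass:steps} hold, let $\delta\in(0,1)$, and suppose that
\begin{equation}
\alpha\log\Bigl(e+\frac N\delta\Bigr)\leq\frac{c_0\,\sigma}{H\,(H^2/\uk+m\Lambda)^2}.
\label{eq:alpha}
\end{equation}
Then, with probability at least $1-\delta$, we have $\|u_t\|\leq b_{\lfloor t/B\rfloor}$ for all $t\leq N$.
\end{lemma}

Lemmas~\ref{lem:noise}, \ref{lem:invariant}(i) and~\ref{lem:clipped} together give our main theorem.

\begin{theorem}[Last-iterate convergence from one trajectory]
\label{thm:main}
Suppose that Assumptions~\ref{ass:real}, \ref{ass:data} and~\ref{ass:steps} and condition \eqref{eq:alpha} hold. For any aggregator, any $w_0$ and any $x_0$, with probability at least $1-\delta$, Algorithm~\ref{alg:markov} satisfies
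\[
\|\calF Q^k-Q^k\|_\infty\leq2\kappa_k\qquad\text{for all }k\leq K .
\]
On this event $\|Q^K-Q_\Omega\|_\infty\leq2H\uk$, and the bounds of Lemma~\ref{lem:residual} for control and for games hold with $\kappa=\uk$.
\end{theorem}

\begin{corollary}[$\epsilon$-accuracy and sample complexity]
\label{cor:complexity}
Consider control under Assumptions~\ref{ass:real} and~\ref{ass:data}. Given $\epsilon>0$, let
\[
\uk=\max\Bigl\{\frac{\epsilon}{4H},\ \sqrt{\frac{\lambda\tau\epsilon}{2H^3}}\Bigr\},
\]
and suppose that $\zeta\leq\sqrt\sigma\,\uk/(60H^2)$. There is a constant stepsize $\alpha$ for which Algorithm~\ref{alg:markov} achieves $\|V_\tau^*-V_\tau^{\pi_K}\|_\infty\leq\epsilon$ with probability at least $1-\delta$, using
\begin{align}
N&=\tO\Bigl(\frac{H^{10}}{\sigma^{5/2}\,\epsilon\max\{\epsilon,\lambda\tau/H\}}+\frac{H^4m^2}{\sigma^{5/2}}\Bigr)&&\text{transitions under \eqref{eq:single}},\label{eq:N1}\\
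N&=\tO\Bigl(\frac{H^{9}}{\sigma^{2}\,\epsilon\max\{\epsilon,\lambda\tau/H\}}+\frac{H^5m^2}{\sigma^{3}}\Bigr)&&\text{transitions under \eqref{eq:periodic}}.\label{eq:N2}
\end{align}
Here $\tO$ hides absolute constants and logarithms of $H$, $1/\sigma$, $m$, $1/\epsilon$, $1/\delta$ and $1+\|w_0\|$. With $\tau=0$, the same bounds suffice for $\|Q^K-Q^{\pi_e}\|_\infty\leq\epsilon$ in policy evaluation, and for a duality gap of at most $\epsilon$ at every state of a zero-sum game.
\end{corollary}

Up to logarithms, the mixing time enters only the terms that do not depend on $\epsilon$. The dimension enters only through $\sigma\leq1/d$. Schedule \eqref{eq:single} has a single loop and a single timescale. Schedule \eqref{eq:periodic} has the smaller leading term, but its period grows as $\epsilon$ decreases, so it is in effect a nested-loop method. For tabular features, the powers of $H$ and $1/\sigma$ are larger than those of \citet{source}.

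The parameters $\sigma$ and $m$ need not be known if one is content with an asymptotic rate.

\begin{corollary}[Unknown mixing and excitation]
\label{cor:anytime}
Let Assumptions~\ref{ass:real} and~\ref{ass:data} hold with $\zeta=0$. On consecutive segments $j=1,2,\ldots$ of one trajectory, run Algorithm~\ref{alg:markov} from $w_0=0$ with schedule \eqref{eq:single}, using $(1/j,\,j,\,2^{-j},\,(j+1)^{-2})$ in place of $(\sigma,m,\uk,\delta)$ and choosing $\alpha$ as in Corollary~\ref{cor:complexity}. Almost surely, the latest output after $n$ transitions is within $\mathcal O(n^{-1/2}\operatorname{polylog}n)$ of $Q_\Omega$. For control with $\lambda\tau>0$, its value gap is $\mathcal O(n^{-1}\operatorname{polylog}n)$.
\end{corollary}

\section{Lower Bound and Counterexamples}
\label{sec:lower}

\subsection{Optimality of the leading term}

The dependence $1/(\epsilon\max\{\epsilon,\tau\})$ is known to be sharp for tabular KL-regularized MDPs \citep{liu}. With general features, a guarantee at every state costs a further factor $\sigma^{-2}$.

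\begin{theorem}[Lower bound]
\label{thm:lower}
Let $n\geq23$ be an integer, $\sigma=1/(2n)$ and $\gamma\in[0,1)$. Let $|\calA|=2$ and $h(p)=\log2+\sum_ap(a)\log p(a)$, so that $\lambda=1$. Let $\tau\geq0$ and $\epsilon>0$ satisfy $\epsilon\max\{\epsilon,\tau\}\leq2^{-12}$. There is a family of MDPs with common features, transitions and behavior policy, satisfying Assumptions~\ref{ass:real} and~\ref{ass:data} with $\zeta=0$ and $m=1$, for which the following holds. Suppose an algorithm observes $N$ transitions of a stationary trajectory and, on each member, returns a policy $\pi$ with $\|V_\tau^*-V_\tau^\pi\|_\infty\leq\epsilon$ with probability at least $1/2$. Then
\[
N\geq\frac{2^{-17}}{\sigma^2\,\epsilon\max\{\epsilon,\tau\}} .
\]
\end{theorem}

For fixed $\gamma$, the leading term of \eqref{eq:N2} is thus optimal up to logarithms, even among algorithms with unlimited memory and computation. That of \eqref{eq:N1} is within a factor $\sigma^{-1/2}$ of optimal.

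\subsection{Two counterexamples}

\paragraph{Without the window, TD--PMD diverges for all stepsizes.}
This example adapts that of \citet{tvr96}. Take one state, two actions, zero rewards, $\phi(a_1)=1/2$ and $\phi(a_2)=1$, and let $\pi_b$ always play $a_1$. Every $Q^\pi$ is zero, so our assumptions hold with $\zeta=0$, $m=1$ and $\sigma=1/4$. Let $\gamma=0.9$, $\tau=0.1$ and $\theta_0=w_0=1$, with $h$ as in Theorem~\ref{thm:lower}. The target of \citet{source} gives the linear update
\[
\theta_{t+1}=\theta_t+\frac\alpha2\Bigl[\gamma\bigl(\langle\pi_k,\Phi\theta_t\rangle-\tau h(\pi_k)\bigr)-\frac{\theta_t}2\Bigr].
\]
If $\theta_t\geq1$ and $w_k\geq0$, then $\pi_k(a_2)\geq1/2$ and the bracket is at least $0.175\theta_t-0.09\log2\geq\theta_t/10$. By induction, $\theta_t\geq(1+\alpha/20)^t$ for all $\alpha$, $\rho$ and $B$. Hence $w_k\to\infty$, and the value gap tends to $\tau H\log2$, the largest possible.

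A target network alone, that is $\kappa_k\equiv0$, fails too. Since $\Omega Q^k\geq3w_k/4$, it gives $\theta_{t+1}\geq(1-\alpha/4)\theta_t+1.35(\alpha/4)w_k$. For $\alpha\leq1$, the quantity $\min\{\theta_{kB},w_k\}$ therefore grows by a factor of at least $1+0.08\alpha\rho$ per actor update.

\paragraph{Realizability of the optimal value is not enough.}
Following \citet{amortila}, keep the single state and the behavior policy. Set $\tau=0$, $\phi(a_1)=\gamma>0$, $\phi(a_2)=1$ and $r(a_1)=0$. Then $Q^*=Hr(a_2)\phi$ is linear and $\sigma=\gamma^2$, but the data do not depend on $r(a_2)$. No algorithm can estimate $Q^*$. So Assumption~\ref{ass:real} cannot be replaced in Theorem~\ref{thm:main} by linearity of $Q_\Omega$ alone.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Under linear $Q^\pi$-realizability, mixing and feature excitation, one-step TD learning suffices for off-policy control. Clipping the SARSA target around the actor's value keeps the critic on-policy in its dynamics and keeps its fixed point representable, while the shrinking window moves the actor to the optimum. The fast rate of regularized PMD then holds with no dependence on the number of states.

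We have not optimized the powers of $H$, and our lower bound says nothing about them. We also do not know whether the factor $\sigma^{-1/2}$ lost by the single-step schedule can be removed. Other natural questions concern behavior policies that follow the actor, windows whose width depends on the state when some feature directions are poorly excited, and nonlinear critics.

\appendix

\section{Proofs for Sections~\ref{sec:setting} and~\ref{sec:exact}}

\subsection{Proof of Lemma~\ref{lem:residual}}
Any $\gamma$-contraction that agrees with $\calF$ at $Q$ has its fixed point within $H\|\calF Q-Q\|_\infty\leq2H\kappa$ of $Q$. Applying this to $\calF$ proves the first claim.

For control, apply it also to the regularized evaluation operator of the greedy policy $\pi$, whose fixed point is $Q_\tau^\pi$. We have $V_\tau^\pi(s)-\Omega Q(s)=\langle\pi(\cdot\mid s),(Q_\tau^\pi-Q)(s,\cdot)\rangle$ and $V_\tau^*=\Omega Q_\tau^*$. Thus both $V_\tau^\pi$ and $V_\tau^*$ lie within $2H\kappa$ of $\Omega Q$, which gives the bound $4H\kappa$.

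Now let $\lambda\tau>0$. Fix $s$, and write $q=Q(s,\cdot)$ and $q^*=Q_\tau^*(s,\cdot)$, with greedy distributions $p$ and $p^*$. Strong convexity gives
\[
\langle p^*,q\rangle-\tau h(p^*)\leq\langle p,q\rangle-\tau h(p)-\tfrac{\lambda\tau}2\|p^*-p\|_1^2 .
\]
Therefore
\[
\Gamma(s):=V_\tau^*(s)-\langle p,q^*\rangle+\tau h(p)
\leq\langle p^*-p,q^*-q\rangle-\tfrac{\lambda\tau}2\|p^*-p\|_1^2
\leq\frac{(2H\kappa)^2}{2\lambda\tau}.
\]
Let $P^\pi$ be the state transition matrix of $\pi$. Since $0\leq V_\tau^*-V_\tau^\pi=\Gamma+\gamma P^\pi(V_\tau^*-V_\tau^\pi)$, the gap is at most $H\max_s\Gamma(s)$. This proves \eqref{eq:gap}.

For games, use the aggregator $\Omega'_s(q)=\min_{a_2}\sum_{a_1}\pi^1(a_1\mid s)q(a_1,a_2)$. It satisfies $\Omega'Q=\Omega Q$, so $\|Q_{\Omega'}-Q\|_\infty\leq2H\kappa$. The function $\Omega'Q_{\Omega'}$ solves the Bellman equation of player~2 against $\pi^1$. Hence $\min_{\pi'}V^{\pi^1,\pi'}=\Omega'Q_{\Omega'}$ is within $2H\kappa$ of $\Omega Q$. The same argument applies to $\max_{\pi'}V^{\pi',\pi^2}$. \qed

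\subsection{Proof of Lemma~\ref{lem:clipped}}
Minima and maxima are $1$-Lipschitz in the supremum norm of their arguments, so
\begin{equation}
|\clip(y;v,\kappa)-\clip(y';v',\kappa')|\leq\max\bigl\{|y-y'|,\ |v-v'|+|\kappa-\kappa'|\bigr\}.
\label{eq:clip}
\end{equation}
In particular, $|\calT_{Q,\kappa}Z-\calT_{Q,\kappa}Z'|\leq\gamma P_b|Z-Z'|$ pointwise. The kernel $P_b$ is nonexpansive in $\|\cdot\|_\infty$. It is also nonexpansive in $\|\cdot\|_\nu$, by Jensen's inequality and stationarity. This proves both contractions.

Every clipped value is within $\kappa$ of $\Omega Q(s')$, so $\|\calT_{Q,\kappa}Z-\calF Q\|_\infty\leq\gamma\kappa$ for all $Z$, and in particular for $Z=\calG_\kappa Q$. Finally, let $X=\|\calG_\kappa Q-\calG_{\kappa'}Q'\|_\infty$ and $Y=\|Q-Q'\|_\infty+|\kappa-\kappa'|$. By \eqref{eq:aggregator} and \eqref{eq:clip}, $X\leq\gamma\max\{X,Y\}$. As $\gamma<1$, this forces $X\leq\gamma Y$. \qed

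\subsection{Proof of Lemma~\ref{lem:policy}}
Fix $s$ and consider the intervals
\[
I:=\bigl[\min_aZ(s,a),\ \max_aZ(s,a)\bigr],
\qquad
J:=[\Omega Q(s)-\kappa,\ \Omega Q(s)+\kappa].
\]
By \eqref{eq:aggregator} and the hypothesis, $\Omega Z(s)$ belongs to both. The projection of $Z(s,a)$ onto $J$ lies between $Z(s,a)$ and this common point, so it belongs to $I$. Consequently
\[
V(s):=\sum_a\pi_b(a\mid s)\clip\bigl(Z(s,a);\Omega Q(s),\kappa\bigr)\in I .
\]
Mixing a minimizing and a maximizing action, we can choose $\pi(\cdot\mid s)$ with $\langle\pi(\cdot\mid s),Z(s,\cdot)\rangle=V(s)$. The fixed-point equation $Z=r+\gamma PV$ is now the unregularized Bellman equation of $\pi$. Hence $Z=Q^\pi$. In particular $I\subseteq[0,H]$, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:critic}}
By the Cauchy--Schwarz inequality and the contraction in $\|\cdot\|_\nu$, the left side of \eqref{eq:monotone} is at most $-(1-\gamma)\|\Phi(\theta-\theta')\|_\nu^2$. Then \eqref{eq:norms} gives \eqref{eq:monotone}.

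Next, let $v=\theta-\Phi^\dagger Z^k$ and $z=\|\Phi v\|_\nu$. Since $\calT_kZ^k=Z^k$ and $\Phi^\top D_\nu(Z^k-\Phi\Phi^\dagger Z^k)=0$,
\[
g_k(\theta)=\Phi^\top D_\nu\bigl(\calT_k\Phi\theta-\calT_kZ^k-\Phi v\bigr).
\]
By \eqref{eq:projection}, $\|\calT_k\Phi\theta-\calT_kZ^k\|_\nu\leq\gamma(z+\zeta)$. Thus $\langle v,g_k(\theta)\rangle\leq-z^2/H+\zeta z$ and $\|g_k(\theta)\|\leq2z+\zeta$. Using $2\zeta z\leq z^2/(2H)+2H\zeta^2$ and $\alpha\leq1/(16H)$, we obtain
\[
\|v+\alpha g_k(\theta)\|^2
\leq\|v\|^2-\frac{2\alpha z^2}H+2\alpha\zeta z+\alpha^2(8z^2+2\zeta^2)
\leq\|v\|^2-\frac{\alpha z^2}H+3\alpha H\zeta^2 .
\]
Since $z^2\geq\sigma\|v\|^2$ and $H=cL^2$, this is \eqref{eq:critic-step}. \qed

\subsection{Proof of Lemma~\ref{lem:invariant}}
We argue by induction on $k$.

\paragraph{Step 1: Initialization.}
We have $|\Omega Q^0(s)|\leq\|w_0\|$ and $\kappa_0\geq H+\|w_0\|$. Every initial window therefore contains $[0,H]$, and $Z^0=Q^{\pi_b}$. Hence $\|Z^0-Q^0\|_\infty\leq H+\|w_0\|\leq\kappa_0$. Moreover,
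\[
\|\bar\theta_0-\Phi^\dagger Z^0\|=\|\Phi^\dagger(Q^0-Z^0)\|\leq(H+\|w_0\|)/\sqrt\sigma=b_0 .
\]
So (i) and (ii) hold at $k=0$. Suppose now that they hold at some $k<K$.

\paragraph{Step 2: Critic tracking.}
By (i) and Lemma~\ref{lem:policy}, $Z^k$ is the action-value function of a policy. Since $16Hb_k=\kappa_k>\uk\geq60HL\zeta$, we have $3L^2\zeta^2\leq b_k^2/4$. By \eqref{eq:projection}, we also have $\|\Phi\Phi^\dagger Z^k-Z^k\|_\infty\leq2L\zeta\leq b_k$. Iterating \eqref{eq:critic-step} from (ii) gives, for $0\leq i\leq B$,
\begin{equation}
\|\bar\theta_{kB+i}-\Phi^\dagger Z^k\|^2\leq b_k^2\Bigl[p_i\Lambda^2+\frac{1-p_i}4\Bigr],
\qquad p_i:=(1-\alpha c)^i .
\label{eq:tracking}
\end{equation}
The bracket is at most $\Lambda^2$, so $\|\Phi\bar\theta_{kB+i}-Z^k\|_\infty\leq(\Lambda+1)b_k$. This proves (iv) at $k$.

Assumption~\ref{ass:steps} gives $p_B\leq e^{-\alpha cB}\leq\Lambda^{-3}$. Hence $p_B\Lambda^2\leq p_B^{1/3}\leq1-(1-p_B)/3$, and \eqref{eq:tracking} yields
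\begin{equation}
\|\bar\theta_{(k+1)B}-\Phi^\dagger Z^k\|\leq b_k .
\label{eq:end}
\end{equation}

\paragraph{Step 3: Actor update.}
Suppose that $\|u_{(k+1)B}\|\leq b_{k+1}\leq b_k$. By Step~2,
\[
Q^{k+1}=(1-\rho)Q^k+\rho(Z^k+E),
\qquad\text{where }\|E\|_\infty\leq3b_k\leq\frac{\kappa_k}{4H}.
\]
Together with (i) and $\kappa_k-\kappa_{k+1}=\rho\kappa_k/(4H)$, this gives
\begin{equation}
\|Q^{k+1}-Q^k\|_\infty+\kappa_k-\kappa_{k+1}\leq\rho\kappa_k\Bigl(1+\frac1{2H}\Bigr)\leq\frac32\rho\kappa_k,
\label{eq:move}
\end{equation}
which is (iii) at $k+1$. By Lemma~\ref{lem:clipped} and \eqref{eq:move},
\begin{align*}
\|Z^{k+1}-Q^{k+1}\|_\infty
&\leq\|Z^{k+1}-Z^k\|_\infty+\|Z^k-Q^{k+1}\|_\infty\\
&\leq\gamma\rho\kappa_k\Bigl(1+\frac1{2H}\Bigr)+(1-\rho)\kappa_k+\frac{\rho\kappa_k}{4H}\\
&\leq\kappa_k\Bigl(1-\frac\rho H+\frac\rho{2H}+\frac\rho{4H}\Bigr)=\kappa_{k+1}.
\end{align*}
This is (i) at $k+1$.

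\paragraph{Step 4: Drift of the target.}
Because $\rho\leq1\leq H$,
\begin{equation}
b_k\leq(1+\rho/3)\,b_{k+1}.
\label{eq:ratio}
\end{equation}
Combining \eqref{eq:norms}, \eqref{eq:end}, \eqref{eq:move} and Lemma~\ref{lem:clipped}, we get
\[
\|\bar\theta_{(k+1)B}-\Phi^\dagger Z^{k+1}\|
\leq b_k+\frac{3\rho\kappa_k}{2\sqrt\sigma}
=(1+24\rho L)b_k
\leq\Bigl(1+\frac\rho3+32\rho L\Bigr)b_{k+1}
\leq\Lambda b_{k+1}.
\]
This is (ii) at $k+1$, and the induction is complete. \qed

\section{Proofs for Section~\ref{sec:markov}}

\subsection{Proof of Lemma~\ref{lem:noise}}
We stop the process when the bound first fails and handle the Markov dependence with the Poisson equation \citep{bmp}. Below, $C$ denotes an absolute constant that may change from line to line. Set
\[
\beta_t:=b_{\lfloor t/B\rfloor},
\qquad R:=H^2/\uk+m\Lambda,
\qquad \iota:=\log(e+N/\delta),
\qquad \chi:=1-2\alpha c\in(0,1).
\]
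The sequence $\beta_t$ is deterministic, and \eqref{eq:alpha} reads $\alpha\iota R^2/c\leq c_0$.

Let $\calH_t$ be generated by $(x_0,r_0,\ldots,r_{t-1},x_t)$. Then $\theta_t$, $\bar\theta_t$ and $w_{\lfloor t/B\rfloor}$ are $\calH_t$-measurable. Let $t_*$ be the first $t\leq N$ with $\|u_t\|>\beta_t$, and let $t_*=\infty$ if there is none. This is a stopping time, and $t_*\geq1$ because $u_0=0$. Call a time $t$ \emph{regular} if $t<\min\{t_*,N\}$.

\paragraph{Step 1: Bounds at regular times.}
Let $t$ be regular and $k=\lfloor t/B\rfloor$. Then $k<K$ and Lemma~\ref{lem:invariant} applies at $k$, so
\begin{equation}
\|\Phi\bar\theta_t-Z^k\|_\infty\leq2\Lambda\beta_t,
\qquad
\|\Phi\theta_t-Z^k\|_\infty\leq3\Lambda\beta_t .
\label{eq:near}
\end{equation}
Define
\[
f_t(x):=\phi(x)\,(\calT_k\Phi\theta_t-\Phi\theta_t)(x),
\qquad
\xi_t:=\phi(x_t)\bigl(y_t-\E[y_t\mid\calH_t]\bigr).
\]
Since $\E[y_t\mid\calH_t]=\calT_k\Phi\theta_t(x_t)$, we have $\theta_{t+1}=\theta_t+\alpha(f_t(x_t)+\xi_t)$. Also $\E_\nu f_t=g_k(\theta_t)$. As $\calT_k$ is a contraction with fixed point $Z^k$, \eqref{eq:near} implies
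\begin{equation}
\max_x\|f_t(x)\|\leq6\Lambda\beta_t,
\qquad
\|g_k(\bar\theta_t)\|\leq4\Lambda\beta_t .
\label{eq:f}
\end{equation}
By Lemma~\ref{lem:policy}, \eqref{eq:clip} and \eqref{eq:near}, the target $y_t$ lies in $[-3\Lambda\beta_t,\,H+3\Lambda\beta_t]$. Thus $\|\xi_t\|\leq H+6\Lambda\beta_t$. Since $\kappa_k>\uk$, we have $H\leq16(H^2/\uk)\beta_t$. Consequently,
\begin{equation}
\|\xi_t\|\leq CR\beta_t,
\qquad
\|\theta_{t+1}-\theta_t\|+\|u_{t+1}-u_t\|\leq C\alpha R\beta_t .
\label{eq:increments}
\end{equation}

Let $\psi_t(x):=\langle u_t,f_t(x)-\E_\nu f_t\rangle$. We have
\[
u_{t+1}-u_t=\alpha\bigl[g_k(\theta_t)-g_k(\bar\theta_t)+\xi_t+f_t(x_t)-\E_\nu f_t\bigr].
\]
Expanding the square and using \eqref{eq:monotone} and \eqref{eq:increments} gives
\begin{equation}
\|u_{t+1}\|^2\leq\chi\|u_t\|^2+2\alpha\langle u_t,\xi_t\rangle+2\alpha\psi_t(x_t)+C\alpha^2R^2\beta_t^2 .
\label{eq:recursion}
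\end{equation}

\paragraph{Step 2: Weighted sums.}
By concavity of the logarithm and Assumption~\ref{ass:steps},
\[
3\rho\leq\rho\log34\leq\log(1+33\rho)\leq\log\Lambda\leq\alpha cB/3 .
\]
For $t<n\leq N$, we have $\lfloor n/B\rfloor-\lfloor t/B\rfloor\leq1+(n-1-t)/B$. So \eqref{eq:ratio} gives $\beta_t\leq\frac43e^{\alpha c(n-1-t)/27}\beta_n$, and therefore
\[
a_{t,n}:=\chi^{n-1-t}\beta_t^2\leq2e^{-\alpha c(n-1-t)}\beta_n^2 .
\]
Summing geometric series yields
\begin{equation}
\sum_{t<n}a_{t,n}\leq\frac{4\beta_n^2}{\alpha c},
\qquad
\sum_{t<n}a_{t,n}^2\leq\frac{8\beta_n^4}{\alpha c},
\qquad
\sum_{t<n,\ B\mid t}a_{t,n}\leq\frac{2\beta_n^2}{1-e^{-\alpha cB}}\leq\frac{\Lambda\beta_n^2}{\rho H}.
\label{eq:sums}
\end{equation}
The last inequality uses $e^{-\alpha cB}\leq1/\Lambda$ and $\Lambda-1\geq33\rho H$.

\paragraph{Step 3: Markov dependence.}
Assumption~\ref{ass:data} implies $\max_xd_{\mathrm{TV}}(P_b^j(x,\cdot),\nu)\leq2^{-\lfloor j/m\rfloor}$ for all $j\geq0$ \citep[Sections~4.4--4.5]{levin}. Hence $\sum_{j\geq0}\|P_b^j\psi\|_\infty\leq4m\|\psi\|_\infty$ whenever $\E_\nu\psi=0$. The function $U_t:=\sum_{j\geq0}P_b^j\psi_t$ is $\calH_t$-measurable and solves $U_t-P_bU_t=\psi_t$. At regular times, \eqref{eq:f} gives
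\begin{equation}
\|U_t\|_\infty\leq48m\Lambda\beta_t^2\leq48R\beta_t^2 .
\label{eq:U}
\end{equation}

Let $t\geq1$ be regular, and recall that $\beta_{t-1}\leq\frac43\beta_t$. The operators used at times $t-1$ and $t$ differ only if $B\mid t$. By \eqref{eq:clip}, \eqref{eq:increments} and Lemma~\ref{lem:invariant}(iii),
\[
\max_x\|f_t(x)-f_{t-1}(x)\|\leq C\beta_t\bigl(\alpha R+\rho H\,\mathbf 1\{B\mid t\}\bigr).
\]
Moreover,
\[
\|\psi_t-\psi_{t-1}\|_\infty\leq2\|u_t-u_{t-1}\|\max_x\|f_t(x)\|+2\|u_{t-1}\|\max_x\|f_t(x)-f_{t-1}(x)\|.
\]
Using \eqref{eq:f}, \eqref{eq:increments}, \eqref{eq:U} and $c\leq1\leq m\Lambda\leq R$, we deduce that
\begin{equation}
\|U_t-\chi U_{t-1}\|_\infty
\leq4m\|\psi_t-\psi_{t-1}\|_\infty+2\alpha c\|U_{t-1}\|_\infty
\leq C\beta_t^2\bigl(\alpha R^2+m\rho H\,\mathbf 1\{B\mid t\}\bigr).
\label{eq:Udiff}
\end{equation}
Since $U_0=0$, summation by parts gives, for $1\leq n\leq\min\{t_*,N\}$,
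\begin{align}
\sum_{t<n}\chi^{n-1-t}\bigl(U_t(x_t)-U_t(x_{t+1})\bigr)
&=-U_{n-1}(x_n)+\sum_{t=1}^{n-1}\chi^{n-1-t}(U_t-\chi U_{t-1})(x_t)\nonumber\\
&\leq C\Bigl(R+\frac{R^2}c+m\Lambda\Bigr)\beta_n^2\leq\frac{CR^2}c\beta_n^2,
\label{eq:abel}
\end{align}
where we used \eqref{eq:sums}--\eqref{eq:Udiff}.

\paragraph{Step 4: Concentration.}
For $t<N$, define
\[
M_t:=\mathbf 1\{t<t_*\}\bigl[\langle u_t,\xi_t\rangle+U_t(x_{t+1})-P_bU_t(x_t)\bigr].
\]
Then $M_t$ is $\calH_{t+1}$-measurable, $\E[M_t\mid\calH_t]=0$, and $|M_t|\leq CR\beta_t^2$. Apply the Azuma--Hoeffding inequality for each $n$, using \eqref{eq:sums}, and take a union bound. With probability at least $1-\delta$,
\begin{equation}
\sum_{t<n}\chi^{n-1-t}M_t\leq CR\beta_n^2\sqrt{\frac{\iota}{\alpha c}}
\qquad\text{for all }1\leq n\leq N .
\label{eq:azuma}
\end{equation}

Suppose that \eqref{eq:azuma} holds and $t_*\leq N$, and put $n=t_*$. Every $t<n$ is regular, and the Poisson equation gives
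\[
\langle u_t,\xi_t\rangle+\psi_t(x_t)=M_t+U_t(x_t)-U_t(x_{t+1}).
\]
Unrolling \eqref{eq:recursion} and applying \eqref{eq:sums}, \eqref{eq:abel} and \eqref{eq:azuma}, we obtain
\[
\|u_n\|^2\leq C\Bigl(\sqrt{\frac{\alpha\iota R^2}c}+\frac{\alpha R^2}c\Bigr)\beta_n^2\leq C(\sqrt{c_0}+c_0)\beta_n^2 .
\]
For a small enough absolute constant $c_0$, the right side is at most $\beta_n^2$. This contradicts the definition of $t_*$. Hence $t_*=\infty$ whenever \eqref{eq:azuma} holds. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}
The choice of $\uk$ makes the right side of \eqref{eq:gap} at most $\epsilon$, and the condition on $\zeta$ is the last condition of Assumption~\ref{ass:steps}. If $\uk\geq\kappa_0$, then $N=0$. Otherwise, \eqref{eq:parameters} gives $K\leq1+4H\rho^{-1}\log(\kappa_0/\uk)$.

Under \eqref{eq:single}, we have $3\log\Lambda\leq99\rho L\leq\alpha c$, $\Lambda\leq2$ and $N=\tO(H^3/(\alpha\sigma^{3/2}))$. Under \eqref{eq:periodic}, we have $\Lambda\leq18L$ and $N=\tO(H^2/(\alpha\sigma))$. In both cases $N\leq A/\alpha$, where $A\geq1$ is polynomial in the problem parameters and independent of $\alpha$.

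Let $a\leq1/(16H)$ be the right side of \eqref{eq:alpha} with $\Lambda$ replaced by its upper bound, and take
\[
\alpha=\frac{a}{4\ell},\qquad \ell:=\log\Bigl(e+\frac{A}{a\delta}\Bigr).
\]
Then $\log(e+N/\delta)\leq\ell+\log(4\ell)\leq4\ell$, so \eqref{eq:alpha} and Assumption~\ref{ass:steps} hold. The two schedules use, respectively,
\begin{equation}
N=\tO\Bigl(\frac{H^8}{\sigma^{5/2}\uk^2}+\frac{H^4m^2}{\sigma^{5/2}}\Bigr)
\qquad\text{and}\qquad
N=\tO\Bigl(\frac{H^7}{\sigma^{2}\uk^2}+\frac{H^5m^2}{\sigma^{3}}\Bigr)
\label{eq:Nkappa}
\end{equation}
transitions. Since $\uk^2\geq\epsilon\max\{\epsilon,\lambda\tau/H\}/(16H^2)$, this gives \eqref{eq:N1} and \eqref{eq:N2}, and Theorem~\ref{thm:main} gives the accuracy. For evaluation and games, take $\uk=\epsilon/(4H)$ and use the corresponding parts of Lemma~\ref{lem:residual}. \qed

\subsection{Proof of Corollary~\ref{cor:anytime}}
Assumption~\ref{ass:data} remains true when $\sigma$ is decreased and $m$ is increased, so the values used in segment $j$ are valid for all large $j$. The segment lengths are deterministic, and Theorem~\ref{thm:main} applies conditionally on the start of each segment. By the Borel--Cantelli lemma, almost surely the output of segment $j$ has Bellman residual at most $2\cdot2^{-j}$ for all large $j$.

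By \eqref{eq:Nkappa}, segment $j$ has length at most $4^j\operatorname{poly}(j,H)$. If $J$ is the last segment completed by time $n$, then $n\leq4^J\operatorname{poly}(J,H)$. Hence $4^{-J}=\mathcal O(n^{-1}\operatorname{polylog}n)$, and Lemma~\ref{lem:residual} finishes the proof. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: Construction.}
Let $\calA=\{-1,1\}$ and $\calS=\{1,\ldots,n\}\cup\{-1,0,1\}^n$. Set $\psi(i)=e_i$ for $i\in\{1,\ldots,n\}$, and $\psi(y)=y/\sqrt n$ for $y\in\{-1,0,1\}^n$. The features are $\phi(s,a)=(1,a\psi(s))/\sqrt2\in\R^{n+1}$. Every transition leads to a uniform element of $\{1,\ldots,n\}$, and $\pi_b$ is uniform. Then $m=1$ and $\Sigma=\frac12\operatorname{diag}(1,I/n)\succeq\sigma I$.

Put $\Delta:=16\sqrt{\epsilon\max\{\epsilon,\tau\}}\leq1/4$. For $\omega\in\{-1,1\}^n$, let the rewards be Bernoulli with mean
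\[
r_\omega(s,a)=\frac12+\frac{a\Delta}{\sqrt n}\langle\psi(s),\omega\rangle ,
\]
independently of the next state. Every $Q^\pi$ equals $r_\omega$ plus a constant, so $\zeta=0$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. Greedy selection thus gives a set $\mathcal W$ of at least $e^{n/8}$ sign vectors at pairwise Hamming distance at least $n/4$. The family is indexed by $\mathcal W$.

\paragraph{Step 2: No policy is $\epsilon$-optimal for two members.}
Take distinct $\omega,\omega'\in\mathcal W$ and the state $y=(\omega-\omega')/2$. The mean rewards at $y$ are $\frac12+av$ under $\omega$ and $\frac12-av$ under $\omega'$, for some $v\geq\Delta/4$. Let $\ell(v):=\tau\log\cosh(v/\tau)$ if $\tau>0$, and $\ell(v):=v$ if $\tau=0$. For a policy $\pi$, write $\bar a=\sum_aa\,\pi(a\mid y)$. Since $Q_\tau^\pi\leq Q_\tau^*$ and $h\geq0$,
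\[
V_\tau^*(y)-V_\tau^\pi(y)\geq\Omega Q_\tau^*(y)-\langle\pi(\cdot\mid y),Q_\tau^*(y,\cdot)\rangle .
\]
The right side equals $\ell(v)-\bar av$ under $\omega$ and $\ell(v)+\bar av$ under $\omega'$. One of the two gaps is therefore at least $\ell(v)$. We have $v\geq4\epsilon$, $v^2\geq16\epsilon\tau$, and $\log\cosh z\geq\frac13\min\{z,z^2\}$ for $z\geq0$. It follows that $\ell(v)\geq4\epsilon/3>\epsilon$.

\paragraph{Step 3: Information bound.}
By Step~2, the algorithm identifies a uniformly chosen $\omega\in\mathcal W$ with probability at least $1/2$. A stationary trajectory visits only the states $1,\ldots,n$, where the mean rewards are $\frac12\pm\Delta/\sqrt n$. The Kullback--Leibler divergence of its law from the law with fair-coin rewards is at most $4N\Delta^2/n$. This also bounds the mutual information between $\omega$ and the data. Fano's inequality gives
\[
\frac12\leq\frac{4N\Delta^2/n+\log2}{n/8}.
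\]
For $n\geq23$ we have $\log2\leq n/32$. Hence
\[
N\geq\frac{n^2}{128\Delta^2}=\frac{2^{-17}}{\sigma^2\,\epsilon\max\{\epsilon,\tau\}},
\]
as claimed. \qed

\end{document}
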